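# POOL: Optimal Universally Truthful Mechanisms for Partially Cooperative Requesters in Large Federated Learning Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), several budgeted requesters may hire from one population of workers with private costs, subject to compatibility limits on groups of workers. Earlier mechanisms assume that the requesters pool either all of their money or none of it. We ask how much pooling is needed. In our model, a fraction $\eta$ of the money forms a common fund, and two requesters' reputation scores for a worker may differ by a factor of at most $\rho$. We consider large markets, in which the numbers of requesters and groups are fixed and each reputation is a vanishing fraction of the optimum. For every $\rho$ and $\eta$, we characterize the best approximation ratio of universally truthful mechanisms and approach it with a mechanism, POOL, that posts prices after a small sample. Without pooling, we find the exact ratio for every number of requesters, and its supremum is $\ln\rho+\Theta(1)$. With arbitrary disagreement, every positive $\eta$ gives a finite ratio, equal to $(1+o(1))\ln(1/\eta)/\ln\ln(1/\eta)$ as $\eta\to0$. The single-requester optimum $e/(e-1)$ is preserved exactly when the requesters agree fully or pool fully.

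## I. Introduction

FL requesters pay workers to train models on local data. Training costs are private and budgets are limited, so hiring calls for a truthful and budget feasible mechanism. Liu et al. [1] introduced the CARE problem, in which there are several requesters and each may hire only a limited number of workers from each group. They designed one mechanism for a *cooperative* setting with a single pooled budget and another for a *non-cooperative* setting with separate budgets.

Those two guarantees do not tell us what cooperation is worth, since neither comes with a matching lower bound. They also leave out two natural features. First, a requester may be willing to share only part of its budget. Second, reputation is often computed from a requester's own experience [2], so requesters may score the same worker differently.

Disagreement is what makes separate budgets costly. Suppose that a rich requester rates some workers modestly and a poor requester rates them highly. With known costs, the cheap workers would go to the poor requester and the expensive ones to the rich requester. A truthful price, however, cannot depend on the worker's own bid. High prices shut out the poor requester, and low prices lose the expensive workers.

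**Our Goal and Contributions.** We seek the optimal approximation ratio as a function of the pooled fraction $\eta$ and the disagreement $\rho$. There are three difficulties. *1) One price, many employers:* a worker's price also determines which requesters can afford that worker. *2) Unknown scarcity:* which budgets and group limits bind depends on the private costs. *3) A stronger benchmark:* the common fund also helps the full-information optimum.

All results below concern universally truthful mechanisms in large markets, as defined in Section III.

- We show that the optimal ratio equals the value $R(\rho,\eta)$ of a pricing problem with one worker. POOL approaches this value, and no mechanism beats it (Theorems 1 and 2).
- With $m\ge2$ requesters and no pooling, the optimal ratio is the root $\beta>1$ of
$$\Big(1-\frac1\beta\Big)\Big(1-\frac{1-\rho^{-1/(m-1)}}{\beta}\Big)^{m-1}=\frac1e \tag{1}$$
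(Theorem 3). It is $e/(e-1)$ for common reputations and $1/(1-e^{-1/m})$ for arbitrary ones.
- A small fund removes the dependence on both $m$ and $\rho$. The ratio is at most $k+\eta^{-1/k}$ for every integer $k\ge1$, and we find its exact asymptotics as $\rho\to\infty$ and $\eta\to0$ (Theorem 4). Under arbitrary disagreement, the pooled fraction needed for ratio $\beta$ is $\beta^{-(1+o(1))\beta}$ as $\beta\to\infty$.
- The ratio equals $e/(e-1)$ if and only if $\rho=1$ or $\eta=1$ (Theorem 5).

Section II discusses earlier work, and Section III gives the model. Section IV presents POOL and the matching lower bound. Section V evaluates the optimal ratio, Section VI lists numerical values, and Section VII concludes.

## II. Related Work

**Procurement Mechanisms for Federated Learning.** Zhang et al. [3] combine reputation with a reverse auction for one budgeted requester. The closest work is [1], which treats $\rho=1$ and $\eta\in\{0,1\}$. Its cooperative ratio is $2+v_{\max}/v_{\min}$, where $v_{\max}$ and $v_{\min}$ are the extreme reputations. Its non-cooperative ratio is $O(\alpha(1+\log(v_{\max}/v_{\min})))$, where $\alpha\le m$ depends on the group limits. Those guarantees do not require a large market. In large markets, we replace both by the optimal $e/(e-1)$.

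**Budget Feasible Mechanisms.** Singer [4] initiated this area. For one buyer with additive values, the optimal universally truthful ratio is 2 [5]. Anari et al. [6] proved that $e/(e-1)$ is optimal in large markets, and Rubinstein and Zhao [7] refined this beyond the worst case. Posted prices for one buyer have been studied with priors [8] and under random arrivals [9]. Mechanisms for several buyers appear in [10], [11], without compatibility constraints or a common fund. We know of no earlier tight ratio for separate budgets and no earlier study of partial pooling.

**Robust Pricing and Online Allocation.** Several of our tools are known. Estimating the optimum from a sample follows Bei et al. [12]. Our price lottery extends the logarithmic allocation rule of [6] and is related to the minimax-regret pricing of Bergemann and Schlag [13]. Our shadow prices follow standard dual descent [14], [15].

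Two of our constants have also appeared in models without private costs. The root of (1) is the reciprocal of the tight ratio of Ma and Simchi-Levi [16] for online matching with $m$ geometrically spaced prices. The quantity $D_k$ in Theorem 4 is the corresponding booking constant of Ball and Queyranne [17]. Our proofs do not use either result.

## III. System Model and Problem Definition

### A. System Model

Each requester keeps a private account, and the platform holds a common fund. Workers submit bids, and the platform assigns each selected worker to one requester. That worker is paid from the requester's account or from the fund.

### B. Problem Definition

There are workers $s_1,\dots,s_n$ and requesters $a_1,\dots,a_m$. Worker $s_i$ has a private cost $c_i\ge0$, which does not depend on the requester. All other data are public. We write $z^+=\max\{z,0\}$.

**Compatibility Constraints:** The workers are partitioned into groups $G_1,\dots,G_L$. Requester $a_j$ may hire at most $\tau_{lj}\ge1$ workers from $G_l$.

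**Budgets:** Requester $a_j$ has a private budget $B_j\ge0$, and the fund is $B_0\ge0$, with $B_j+B_0>0$. If the workers of $a_j$ are paid $P_j$ in total, we require
$$\sum_{j=1}^m(P_j-B_j)^+\le B_0. \tag{2}$$
Let $B=\sum_{k=0}^mB_k$. The *pooled fraction* is $\eta=B_0/B$.

**The Objective:** Requester $a_j$ gives worker $s_i$ a reputation $v_{ij}>0$. The *disagreement* is at most $\rho\in[1,\infty]$ if $v_{ij}\le\rho v_{ij'}$ for all $i,j,j'$. Reputations of different workers may differ arbitrarily. We maximize the sum $ALG$ of $v_{ij}$ over assigned pairs. The benchmark $OPT$ is the largest such sum under the compatibility constraints and (2) when workers are paid their costs.

**Incentive Mechanism:** As in [1], unselected workers are paid nothing, and a selected worker's utility is payment minus cost. A mechanism is *valid* if, for every outcome of its random choices:

1. truthful bidding is a dominant strategy (universal truthfulness);
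2. truthful workers have nonnegative utility (individual rationality);
3. the compatibility constraints and (2) hold (feasibility).

It is $\beta$-approximate on an instance if $\mathbb E[ALG]\ge OPT/\beta$.

**Large Markets:** Let $v_{\max}=\max_{i,j}v_{ij}$. Following [6], an instance is *$\theta$-large* if $v_{\max}\le\theta\cdot OPT$. Fix $\rho$ and $\eta$. The *optimal large-market ratio* is the infimum of those $\beta$ such that, for all $m$ and $L$, there are $\theta>0$ and a valid mechanism that is $\beta$-approximate on all $\theta$-large instances. The ratio *for $m$ requesters* is defined in the same way with $m$ fixed.

## IV. The Partially Cooperative Budget Setting

We first price a single worker when the shadow prices of money and group slots are given. We then design POOL, which learns these shadow prices. Finally, we show that the one-worker problem captures the entire loss.

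### A. Pricing One Worker

A *menu* is a finite list of *lines* $(v_j,\mu_j,\lambda_j)$ with $v_j>0$, $\mu_j\ge0$, $0<\lambda_j\le1$ and $\max_jv_j\le\rho\min_jv_j$. Line $j$ describes one requester. It records the worker's reputation, the shadow price of a slot, and the shadow price of money relative to that of the fund.

For $\beta>1$ and $\gamma\in[0,1]$, define
$$\varphi_\gamma(\lambda)=\min\{\lambda,1-\gamma\}+\eta\gamma,$$
$$g(c)=\max_j\,(v_j-\mu_j-\lambda_jc)^+,\qquad f(c)=\max_j\Big(\frac{v_j}\beta-\mu_j-\varphi_\gamma(\lambda_j)c\Big)^+.$$
Here $g(p)$ is the mechanism's surplus from hiring at price $p$, and $f(c)$ is the surplus it must earn from a worker of cost $c$. The parameter $\gamma$ takes a share of the fund's shadow value and spreads it over all money spent by the benchmark.

**Definition 1 (One-worker pricing).** A menu is *$(\beta,\gamma)$-priceable* if every finitely supported random cost $c\ge0$ satisfies
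$$\mathbb E[f(c)]\le\max_{p\ge0}\ \Pr[c\le p]\,g(p). \tag{3}$$
The pair $(\beta,\gamma)$ is *admissible* if every menu is priceable. Let $R(\rho,\eta)$ be the infimum of $\beta$ over admissible pairs, or $\infty$ if there are none.

**Lemma 1.** *A menu is priceable if and only if $f$ vanishes for large $c$ and*
$$I:=\int_{\{f>0\}}\frac{-f'(q)}{g(q)}\,dq\le1.$$
*In that case, draw a price $q$ with density $-f'/g$ on $\{f>0\}$, and make no offer with probability $1-I$. Then $g(q)>0$ whenever an offer is made, and*
$$\mathbb E\big[g(q)\mathbf 1\{q\ge c\}\big]=f(c)\quad\text{for all }c\ge0. \tag{4}$$

*Proof.* Suppose that the two conditions hold. Since $f$ is convex and eventually zero, it decreases strictly on $\{f>0\}$. Since $I$ is finite and $g$ is nonincreasing, $g>0$ on that set. The left side of (4) is $\int_c^\infty(-f')=f(c)$. Averaging (4) over $c$ gives (3).

Conversely, (3) for constant costs gives $f\le g$, so $f$ eventually vanishes. If $f\not\equiv0$, take $0=q_0<\dots<q_N$ with $f(q_N)>0$. Let $c$ be supported on these points with $\Pr[c\le q_h]=g(q_N)/g(q_h)$. The right side of (3) is $g(q_N)$, so summation by parts gives
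$$\sum_{h<N}\frac{f(q_h)-f(q_{h+1})}{g(q_h)}\le1.$$
Refining the partition and letting $q_N$ approach the first zero of $f$ gives $I\le1$. ∎

### B. Design of POOL

The *resources* are the accounts $k\in\{0,\dots,m\}$ with $B_k>0$ and the pairs $(l,j)$. There are at most $d=m+1+mL$ of them. Suppose that $a_j$ hires a worker of $G_l$ at price $p$ and pays from account $k$. This hire has a *usage vector* $u$ with $u_k=p/B_k$, $u_{lj}=1/\tau_{lj}$, and zeros elsewhere.

Consider the linear program with variables $x_{ijk}\ge0$, for $k\in\{0,j\}$ with $B_k>0$. Each variable represents such a hire at price $c_i$. The program maximizes $v(x)=\sum v_{ij}x_{ijk}$, subject to $\sum_{j,k}x_{ijk}\le1$ for each worker and total usage at most 1 for each resource. Its value $U$ is at least $OPT$.

Fix $0<\varepsilon<1/14$, and set
$$\theta=\frac{\varepsilon^8}{10d^3},\qquad T=\Big\lceil\frac{4d}{\varepsilon^4}\Big\rceil,\qquad\sigma=\frac{1-2\varepsilon}T.$$

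**Algorithm 1: POOL$(\beta,\gamma,\varepsilon)$**

1. Independently put each worker into the sample with probability $\varepsilon$, and otherwise into one of $T$ batches chosen uniformly. Sampled workers are never hired.
2. Let $U_0$ be the value of the linear program on the sampled bids, with the full budgets and limits. Set $Z=\max\{2U_0/\varepsilon,\ v_{\max}/\theta\}$, $\underline y=\varepsilon^2Z/d$ and $\kappa=4Z/\varepsilon^2$. Set $y_r=\underline y$ for every resource $r$.
3. For $t=1,\dots,T$, process the workers of batch $t$ in index order. For worker $s_i\in G_l$:
   - Halt if the total usage of some resource exceeds $1-\varepsilon$.
   - Put $\nu_k=y_k/B_k$. If $B_j=0$ for some $j\ge1$, put $\nu_j=\infty$. If $B_0=0$, put $\nu_0=\max_{j\ge1}\nu_j$.
   - Form the menu with lines $(v_{ij},\ y_{lj}/\tau_{lj},\ \min\{\nu_j/\nu_0,1\})$ for $j\le m$. Run the lottery of Lemma 1. If it returns $q$, offer the price $q/\nu_0$.
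   - If the offer is at least the bid, assign $s_i$ to a requester $a_j$ whose line attains $g(q)$. Pay the offer from account $j$ if $\nu_j\le\nu_0$, and from the fund otherwise. Update $y\leftarrow y+\kappa u$.

   After each batch, set $y_r\leftarrow\max\{\underline y,\ y_r-\kappa\sigma\}$ for every $r$.

**Theorem 1.** *Suppose that every menu with $m$ lines is $(\beta,\gamma)$-priceable. On instances with $m$ requesters, disagreement at most $\rho$ and pooled fraction $\eta$, POOL is valid. On those that are $\theta$-large,*
$$\mathbb E[ALG]\ge(1/\beta-14\varepsilon)\,OPT.$$
*POOL solves one linear program and otherwise uses $\mathrm{poly}(n,d,1/\varepsilon)$ elementary real operations.*

The proof uses three lemmas. The *charge* of a hire is $y\cdot u$, evaluated just before the update. Let $\Gamma$ be the sum of all charges, and let $y^t$ be the vector $y$ just before the decrease that follows batch $t$.

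**Lemma 2.** *Every hire has charge $v_{ij}-g(q)$. For every resource $r$, it satisfies $u_r\le\varepsilon$ and $\kappa u_r\le\varepsilon\underline y$.*

*Proof.* The charge is $y_{lj}/\tau_{lj}+\min\{\nu_j,\nu_0\}q/\nu_0=v_{ij}-g(q)$, which is at most $v_{\max}\le\theta Z$. Since $y_r\ge\underline y$, we get $u_r\le\theta d/\varepsilon^2$. Both bounds now follow from the choice of $\theta$. ∎

**Lemma 3.** *Suppose that bids are truthful and $U\le Z\le2U/\varepsilon$. Then POOL does not halt early, and*
$$\sigma\sum_{t=1}^T\|y^t\|_1\le\Gamma+7\varepsilon U.$$

*Proof.* Let $\Phi=\|y\|_2^2/(2\kappa)$. Initially $\Phi\le\varepsilon^2Z$. By Lemma 2, a hire raises $\Phi$ by
$$y\cdot u+\kappa\|u\|_2^2/2\le(1+\varepsilon)\,y\cdot u.$$

The halting rule and Lemma 2 keep every usage at most 1. Payments cover costs, so the hires made so far are always feasible for the linear program. Hence $\Gamma\le ALG\le U\le Z$, and $\Phi\le2Z$ throughout. It follows that $y_r\le\sqrt{4\kappa Z}=\varepsilon\kappa$. If resource $r$ has total usage $w$, the updates give $y_r\ge\kappa(w-T\sigma)$. Thus $w\le1-\varepsilon$, and POOL does not halt early.

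We have $\kappa\sigma\le\underline y$. If $y_r^t\ge2\underline y$, the decrease after batch $t$ lowers $y_r^2/(2\kappa)$ by $\sigma(y_r^t-\kappa\sigma/2)$. So in all cases it lowers this term by at least $\sigma(y_r^t-2\underline y)$. Summing all changes of $\Phi$ and using $\Phi\ge0$ gives
$$\sigma\sum_t\|y^t\|_1\le\varepsilon^2Z+(1+\varepsilon)\Gamma+2d\underline y\le\Gamma+\varepsilon U+3\varepsilon^2Z\le\Gamma+7\varepsilon U.\qquad∎$$

**Lemma 4.** *On a $\theta$-large instance, there are solutions $x^1,\dots,x^T$ of the linear program, determined by the partition in Step 1, with the following properties. Each $x^t$ is supported on batch $t$ and uses at most $\sigma$ of each resource, and*
$$\mathbb E\Big[\mathbf 1\{Z\ge U\}\sum_tv(x^t)\Big]\ge(1-7\varepsilon)U.$$

*Proof.* Let $x^*$ be optimal. The value of its restriction to the sample has mean $\varepsilon U$ and variance at most $\varepsilon\theta U^2$. By Chebyshev's inequality, $\Pr[Z<U]\le4\theta/\varepsilon\le\varepsilon$.

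Delete from $x^*$ every variable whose usage coefficient for some resource exceeds $v_{ij}d/(\varepsilon U)$. Each resource causes a loss of at most $\varepsilon U/d$, so the remaining solution $x$ has value at least $(1-\varepsilon)U$. In $x$, each worker uses at most $\theta d/\varepsilon$ of any resource.

Call batch $t$ *good* if the restriction of $x$ to it uses at most $1/T$ of every resource and has value at least $(1-3\varepsilon)U/T$. Each usage has mean at most $(1-\varepsilon)/T$ and variance at most $\theta d/(\varepsilon T)$. The value has mean at least $(1-2\varepsilon)U/T$ and variance at most $\theta U^2/T$. Since $T\le5d/\varepsilon^4$, the batch fails to be good with probability at most
$$\theta d^2T/\varepsilon^3+\theta T/\varepsilon^2\le\varepsilon.$$

Let $x^t$ be $(1-2\varepsilon)$ times the restriction if the batch is good, and zero otherwise. The required expectation is at least $(1-2\varepsilon)^2(1-3\varepsilon)U\ge(1-7\varepsilon)U$. ∎

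*Proof of Theorem 1.* **(1) Validity.** Fix the random choices. Each worker receives at most one offer, which does not depend on that worker's bid. This gives truthfulness and individual rationality. The halting rule and Lemma 2 give feasibility on every bid profile.

**(2) Computational efficiency.** The functions $f$ and $g$ have at most $m+1$ linear pieces each. The lottery's distribution function is therefore piecewise logarithmic and can be inverted explicitly.

**(3) Approximation ratio.** Largeness gives $v_{\max}/\theta\le U$, so $Z\le2U/\varepsilon$. Condition on a partition with $Z\ge U$. By Lemma 3, all batches are processed.

Consider $s_i\in G_l$ in batch $t$, and condition on the history before its turn. By Lemma 2 and (4), its expected contribution to $ALG-\Gamma$ is
$$f(\nu_0c_i)\ge\sum_{j,k}x^t_{ijk}\Big(\frac{v_{ij}}\beta-\frac{y_{lj}}{\tau_{lj}}-\psi_jc_i\Big),\qquad\psi_j=\min\{\nu_j,(1-\gamma)\nu_0\}+\eta\gamma\nu_0.$$
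Each $\psi_j$ is nondecreasing in $y$, and $y$ only increases within a batch. So the inequality remains true when its right side is evaluated at $y^t$.

Sum these right sides over the batch. The slot terms total at most $\sigma\sum_{l,j}y^t_{lj}$. The solution $x^t$ spends at most $\sigma B_k$ from account $k$, so the money terms total at most
$$\sigma\Big(\sum_{j\ge1:\,B_j>0}\nu_jB_j+(1-\gamma)\nu_0B_0+\eta\gamma\nu_0B\Big)=\sigma\sum_{k:\,B_k>0}y_k^t,$$
where we used $B_0=\eta B$. Summing over batches gives
$$\mathbb E[ALG-\Gamma]\ge\frac1\beta\sum_tv(x^t)-\mathbb E\Big[\sigma\sum_t\|y^t\|_1\Big].$$
By Lemma 3, the conditional expectation of $ALG$ is at least $\sum_tv(x^t)/\beta-7\varepsilon U$. Averaging over partitions with Lemma 4 yields $\mathbb E[ALG]\ge(1/\beta-14\varepsilon)U$. The claim follows from $U\ge OPT$ and $ALG\ge0$. ∎

### C. Optimality of POOL

**Theorem 2.** *For every $\rho\in[1,\infty]$ and $\eta\in[0,1]$, the optimal large-market ratio is $R(\rho,\eta)$. Moreover, if $\eta=0$ and some menu with $m$ lines is not $(\beta,0)$-priceable, then the optimal large-market ratio for $m$ requesters is at least $\beta$.*

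*Proof.* Theorem 1 gives the upper bound. For the lower bound, let $1<\beta<R(\rho,\eta)$.

**Worker types.** For each $\gamma$, choose a menu and a random cost $c$ that violate (3). Let $M$ be the right side of (3). When $f(c)>0$, let $J(c)$ be a line attaining $f(c)$. Put $\pi_j=\Pr[J(c)=j]$ and $C_j=\mathbb E[c\,\mathbf 1\{J(c)=j\}]$. We call these data a *type*. The function
$$h(\gamma')=\sum_j\Big[\pi_j\Big(\frac{v_j}\beta-\mu_j\Big)-\varphi_{\gamma'}(\lambda_j)C_j\Big]-M$$
is continuous and convex on $[0,1]$, and $h(\gamma)>0$.

By compactness, there are finitely many types whose functions $h_1,\dots,h_L$ have a positive maximum at every point of $[0,1]$. For a continuous convex-concave function on compact convex sets, minimization and maximization can be exchanged [18]. Hence there are a probability vector $w$ and $\delta>0$ with
$$\sum_lw_lh_l(\gamma)\ge\delta\quad\text{for all }\gamma\in[0,1]. \tag{5}$$
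Under the hypothesis of the second claim, $\varphi_\gamma\le\varphi_0$, so a single type with $m$ lines already satisfies (5).

Discard types of weight zero. From now on, multiply the quantities $\pi_j$, $C_j$ and $M_l$ of type $l$ by $w_l$. Put $V=\sum_j\pi_jv_j$ and $C=\sum_jC_j$, summing over the lines of all types. By (5), $V>0$.

**The market.** Let $N\to\infty$. Group $G_l$ has $\lceil w_lN\rceil$ workers, with independent costs distributed as in type $l$. There is one requester for each line of each type, and $m$ denotes their number. If line $j$ belongs to type $l$, then $a_j$ gives the workers of $G_l$ reputation $v_j$, and $\tau_{lj}=\lfloor N\pi_j\rfloor+1$. Otherwise $\tau_{lj}=1$, and the reputation is the smallest one in the menu of type $l$. The disagreement is at most $\rho$.

Split each $C_j$ into nonnegative parts $C_j'+C_j''$ with $\sum_jC_j''=\eta C$, filling the $C_j''$ in decreasing order of $\lambda_j$. Then some $\gamma\in[0,1]$ has $\lambda_j\le1-\gamma$ whenever $C_j'>0$, and $\lambda_j\ge1-\gamma$ whenever $C_j''>0$. For this $\gamma$,
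$$\sum_j\varphi_\gamma(\lambda_j)C_j=\sum_j\lambda_jC_j'+\eta C. \tag{6}$$
Set $B_j=NC_j'+(1-\eta)\sqrt N$ and $B_0=\eta(NC+m\sqrt N)$. The pooled fraction is exactly $\eta$.

**The optimum.** For each type $l$ and each cost value $z$ at which $J$ is defined, assign workers of $G_l$ with cost $z$ to $a_{J(z)}$, up to a total of $Nw_l\Pr[c=z]$. This respects the group limits. It costs $a_j$ at most $NC_j$, so (2) holds. By the law of large numbers, $OPT\ge(1-o(1))NV$ with probability $1-o(1)$. For any fixed $\theta>0$, these instances are eventually $\theta$-large. A mechanism that is $\beta$-approximate on them must have
$$\mathbb E[ALG]\ge NV/\beta-o(N). \tag{7}$$

**Any valid mechanism.** Fix the mechanism's random choices and all costs except $c_i$. By truthfulness, every winning bid of $s_i$ receives the same payment $p_i$, whichever requester hires it. By individual rationality, $s_i$ wins only if $c_i\le p_i$.

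If a requester $a_j$ of its own type hires $s_i$, call $v_j-\mu_j-\lambda_jp_i$ the surplus of $s_i$. Otherwise let the surplus be zero. The surplus is at most $g(p_i)\mathbf 1\{c_i\le p_i\}$. Since $p_i$ is independent of $c_i$, the expected total surplus is at most $N\sum_lM_l+O(1)$.

Hires across types contribute $O(1)$ reputation. The slot terms $\mu_j$ sum to at most $N\sum_j\mu_j\pi_j+O(1)$. Since $\lambda_j\le1$, (2) gives $\sum_j\lambda_jP_j\le\sum_j\lambda_jB_j+B_0$. Using (6) and then (5),
$$\mathbb E[ALG]\le N\Big(\sum_lM_l+\sum_j\mu_j\pi_j+\sum_j\varphi_\gamma(\lambda_j)C_j\Big)+o(N)\le N\Big(\frac V\beta-\delta\Big)+o(N).$$
This contradicts (7). ∎

In these instances, every cost is a vanishing fraction of every positive budget. So the lower bound holds even if costs are also assumed to be small.

## V. The Value of Cooperation

We now evaluate $R$. When $f$ eventually vanishes, the substitution $z=f(c)$ gives
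$$I=\int_0^{f(0)}\frac{dz}{g(f^{-1}(z))}. \tag{8}$$

### A. The Non-cooperative Budget Setting

**Theorem 3.** *Let $\eta=0$. The optimal large-market ratio for $m\ge2$ requesters is the unique root $\beta>1$ of (1). For finite $\rho$, the ratio $R(\rho,0)$ is the root of*
$$\beta=\ln\rho+\beta\ln\frac\beta{\beta-1},$$
*and so $\ln\rho+1<R(\rho,0)\le\ln\rho+e/(e-1)$. Also, $R(\infty,0)=\infty$.*

*Proof.* Take $\gamma=0$, so that $\varphi_0(\lambda)=\lambda$. We show that the supremum of $I$ over menus with $m$ lines is
$$I_m(\beta)=-\ln\Big(1-\frac1\beta\Big)-(m-1)\ln\Big(1-\frac{1-\rho^{-1/(m-1)}}\beta\Big).$$

**Upper bound.** Sort the reputations as $v_1\le\dots\le v_m$, and put $v_0=0$. If line $j$ attains $z=f(c)>0$, then $v_j\ge\beta z$ and $g(c)\ge z+(1-1/\beta)v_j$. If $\beta z>v_{h-1}$, this forces $v_j\ge v_h$. By (8),
$$I\le\sum_{h=1}^m\int_{v_{h-1}/\beta}^{v_h/\beta}\frac{dz}{z+(1-1/\beta)v_h}=-\sum_{h=1}^m\ln\Big(1-\frac{1-v_{h-1}/v_h}\beta\Big). \tag{9}$$
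The function $x\mapsto\ln(1-1/\beta+e^x/\beta)$ is increasing and convex, and $\sum_{h\ge2}\ln(v_{h-1}/v_h)\ge-\ln\rho$. Jensen's inequality gives $I\le I_m(\beta)$.

**Lower bound.** For finite $\rho$, take $v_j=\rho^{(j-1)/(m-1)}$, $\mu_j=0$ and $\lambda_j=\Lambda^{j-m}$, with $\Lambda$ large. Consider the intervals
$$\Big[\frac\rho{\lambda_{j+1}},\ \frac{v_j-v_{j-1}}{\beta\lambda_j}\Big],$$
where the left endpoint is $0$ for $j=m$. They are disjoint. On the $j$-th interval, lines above $j$ are nonpositive, and line $j$ is at least the intercept of every lower line. This holds in both $f$ and $g$, so the integrand of $I$ is $\lambda_j/(v_j-\lambda_jc)$. As $\Lambda\to\infty$, its integral tends to the $j$-th term of (9). These terms sum to $I_m(\beta)$. The case $\rho=\infty$ follows by taking a limit.

**The ratios.** The function $I_m$ decreases continuously from $\infty$ to $0$, and $I_m(\beta)=1$ is equation (1). Lemma 1 and Theorems 1 and 2 give the first claim.

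Lines can be duplicated, so $I_m$ is nondecreasing in $m$. Its limit is $\ln\frac\beta{\beta-1}+\frac{\ln\rho}\beta$. For $\eta=0$ we have $\varphi_\gamma\le\varphi_0$, so $(\beta,0)$ is admissible whenever $(\beta,\gamma)$ is. Hence $R(\rho,0)$ is the point where the limit equals 1, and is infinite if $\rho=\infty$. This point is at least $e/(e-1)$. From there on, $\beta\ln\frac\beta{\beta-1}$ decreases from $e/(e-1)$ towards 1, which gives the stated bounds. ∎

The function $\varphi_0$ does not depend on $\eta$. The proof therefore also shows that
$$R(\rho,\eta)\le R(\rho,0)\quad\text{for all }\eta. \tag{10}$$

### B. A Small Common Fund

Let $W(x)=x(1-\rho^{-1/x})$, so that $W(x)=x$ when $\rho=\infty$. Let $D_1=1$ and $D_k=1+W(k-1)\le k$ for $k\ge2$.

**Theorem 4.** *Let $0<\eta<1$.*

*(a) For every integer $k\ge1$, we have $R(\rho,\eta)\le D_k+\eta^{-1/k}$.*

*(b) For every integer $k\ge2$ and real $\omega\ge1$ with $\omega^{k-1}\le\rho$,*
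$$\frac1{R(\rho,\eta)}\le\frac1{1+(k-1)(1-1/\omega)}+2\omega\,\eta^{1/(k-1)}.$$

*(c) As $\eta\to0$ and $\rho\to\infty$ at any relative speed, with $\rho=\infty$ allowed,*
$$R(\rho,\eta)=(1+o(1))\,k^*\big(1-\rho^{-1/k^*}\big),\qquad k^*=\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}.$$

*Proof.* **(a)** The fund lets us divide the lines into $k$ bands, each of which behaves like one requester. Put
$$K=\eta^{-1/k},\qquad\beta=K+D_k,\qquad\gamma=\frac{1-1/K}{1-\eta}\in(0,1].$$
Then $\varphi_\gamma(\lambda)=\min\{\lambda+\eta\gamma,\ 1/K\}>0$.

The numbers $\xi_h=\eta(K^h-1)/(1-\eta)$ satisfy $\xi_0=0$, $\xi_k=1$ and $\xi_h=K(\xi_{h-1}+\eta\gamma)$. Band $h$ consists of the lines with $\lambda_j\in(\xi_{h-1},\xi_h]$. Any two lines $j,j'$ in this band satisfy
$$\lambda_j\le\xi_h\le K\varphi_\gamma(\lambda_{j'}).$$
In each nonempty band, choose a representative that maximizes $v_j/\beta-\mu_j$.

Suppose that line $j'$ attains $z=f(c)>0$, and let $j$ be its representative. Then $z+\varphi_\gamma(\lambda_{j'})c\le v_j/\beta-\mu_j$. Hence $v_j\ge\beta z$, and
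$$g(c)\ge v_j-\mu_j-K(v_j/\beta-\mu_j)\ge(1-K/\beta)v_j.$$
Sort the representatives' reputations as $\bar v_1\le\dots\le\bar v_k$, repeating entries if some bands are empty, and put $\bar v_0=0$. Splitting (8) as in (9) and applying the AM-GM inequality gives
$$I\le\frac1{\beta-K}\sum_{h=1}^k\Big(1-\frac{\bar v_{h-1}}{\bar v_h}\Big)\le\frac{D_k}{\beta-K}=1.$$
So $(\beta,\gamma)$ is admissible.

**(b)** Put $K=\eta^{-1/(k-1)}$. The claim is trivial unless $K>\omega$. Take the lines $(v_j,\mu_j,\lambda_j)=(\omega^{j-1},0,K^{j-k})$ for $1\le j\le k$. Since $\lambda_j\ge\eta$, we have $\varphi_\gamma(\lambda_j)\le2\lambda_j$ for every $\gamma$.

Let $q_k=0$ and $q_j=v_{j+1}/\lambda_{j+1}$ for $j<k$, so that $q_k<\dots<q_1$. Let $c$ be supported on these points with $\Pr[c\le q_j]=1/v_j$. At $q_j$, all lines of $g$ above $j$ are nonpositive, so $g(q_j)\le v_j$. Thus the right side of (3) is at most 1.

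On the other hand, $f(q_j)\ge v_j(1/\beta-2\omega/K)$, and
$$\sum_j\Pr[c=q_j]\,v_j=1+(k-1)(1-1/\omega).$$
Applying (3) to any admissible pair proves the claim.

**(c)** Write $H=\ln(1/\eta)$. The function $W$ is increasing and $W(x)/x$ is nonincreasing, so $x\sim k^*$ implies $W(x)\sim W(k^*)$. Also,
$$k^*\ge W(k^*)\ge(1-1/e)\min\{k^*,\ln\rho\}\to\infty.$$

For the lower bound, apply (b) with $k-1=\lfloor k^*\rfloor$ and $\omega=\min\{\rho^{1/(k-1)},\sqrt{\ln H}\}$. The first denominator is $(1+o(1))W(k^*)$. The second term is at most $2\sqrt{\ln H}/H=o(1/k^*)$.

For the upper bound, there are two cases.

*Case 1: $\ln\rho\le k^*/\ln H$.* Here $W(k^*)\sim\ln\rho$, so (10) and Theorem 3 suffice.

*Case 2: $\ln\rho>k^*/\ln H$.* Here $W(k^*)=\Omega(H/\ln^2H)$. Apply (a) with $k=\lceil H/\ln(H/\ln^3H)\rceil\sim k^*$. Then $D_k\sim W(k^*)$ and $\eta^{-1/k}\le H/\ln^3H=o(W(k^*))$. ∎

Inverting part (c) at $\rho=\infty$ shows that the infimum of the pooled fractions that achieve ratio $\beta$ is $\beta^{-(1+o(1))\beta}$ as $\beta\to\infty$.

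### C. The Cooperative Budget Setting

**Theorem 5.** *We have $R(\rho,\eta)\ge e/(e-1)$, with equality if and only if $\rho=1$ or $\eta=1$.*

The inequality recovers the bound of [6] for universally truthful mechanisms. The new part is the description of equality.

*Proof.* Consider the one-line menu $(1,0,1)$, and let $\phi=\varphi_\gamma(1)=1-(1-\eta)\gamma\le1$. Priceability requires $\phi>0$ and
$$1\ge I=\int_0^{1/\beta}\frac{dz}{(1-z/\phi)^+}\ge\ln\frac\beta{\beta-1}. \tag{11}$$
The last inequality is strict unless $\phi=1$. In particular, $\beta\ge e/(e-1)$.

If $\rho=1$, equality follows from (10) and Theorem 3. If $\eta=1$, take $\gamma=1$. For any menu with $f(0)>0$, we then have $f(c)=(f(0)-c)^+$ and $g(c)\ge\beta f(0)-c$. So $I\le\ln\frac\beta{\beta-1}$, and equality follows again.

Finally, suppose that $\rho>1$, $\eta<1$ and $R(\rho,\eta)=e/(e-1)$. Each inequality (3) is a closed condition on $(\beta,\gamma)$, so $(e/(e-1),\gamma)$ is admissible for some $\gamma$. By (11), $\phi=1$, which forces $\gamma=0$. The same pair is then admissible for $\eta=0$. This contradicts Theorem 3, which gives $R(\rho,0)>e/(e-1)$. ∎

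## VI. Numerical Values

Table I evaluates Theorem 3 to two decimal places. These are worst-case ratios computed from the formulas; we did not run training experiments.

**Table I. Optimal large-market ratios without pooling.**

| Requesters | $\rho=1$ | $\rho=2$ | $\rho=10$ | $\rho=\infty$ |
|---|---|---|---|---|
| $m=2$ | 1.58 | 1.97 | 2.42 | 2.54 |
| $m=5$ | 1.58 | 2.04 | 3.10 | 5.52 |
| Supremum over $m$ | 1.58 | 2.06 | 3.48 | $\infty$ |

By Theorem 4(a), pooling 1% of the money reduces the infinite entry to at most 7.17, and pooling 25% reduces it to at most 4. By Theorem 5, only full pooling reduces it to $e/(e-1)$.

## VII. Conclusion

We characterized the optimal large-market ratio of universally truthful mechanisms for requesters who pool any fraction of their budgets. Separate budgets do not worsen this ratio when reputations are common. When reputations differ, separation costs a factor logarithmic in the disagreement, and any fixed pooled fraction caps that loss.

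Three limitations remain. The market size required by POOL grows polynomially with the numbers of requesters and groups, so markets made of very many small groups are not covered. The lower bounds do not address mechanisms that are truthful only in expectation. Finally, for $\rho>1$ and $0<\eta<1$, we have an exact characterization and tight asymptotics but no closed form.
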